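# On the Best-Conditioned Search Direction in the TTT Family for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Todd–Toh–Tütüncü (TTT) family of search directions, which contains the HKM and NT directions, has symmetric positive definite Schur complements. Gu parameterized it by a diagonal matrix $B$ and proposed choosing $B$ to make the Newton system well-conditioned. We ask how much this choice can gain at a given iterate $(X,Z)$, and how much of the gain an efficient rule can obtain. We assume a normalized, well-conditioned constraint matrix and simple eigenvalues of $XZ$, and we write the Newton system in Gu's basis.

For the Schur complement, the answer depends on the eigenvalues of $XZ$. If their ratio is at most a fixed $\rho^2>1$, the NT direction is within a factor $\rho^2$ of the best condition number. Guaranteeing any constant factor below $(\rho^2+2)/3$ is NP-hard.

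For the row-scaled Newton matrix, the answer depends on the eigenvector condition number $\chi$ of $XZ$. Every member of the family is within a factor $O(n\rho^2\chi)$ of the best. For every fixed $\varepsilon>0$, guaranteeing a factor $2^{\mathrm{poly}(n)}\chi^{1-\varepsilon}$ is NP-hard, even close to the central path.

We also answer Gu's question of whether the AHO direction is always better conditioned. For $\rho\le2$ it is, up to a factor $O(n\,\kappa(X+Z))$, and $\kappa(X+Z)$ cannot be removed. Near a solution with nonzero $X^*,Z^*$ and a nonsingular AHO Jacobian, and for bounded $\rho$, all TTT directions have scaled condition number $\Theta(\chi)$, while that of the AHO direction stays bounded.

## 1 Introduction

Let $\mathbf S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product $\bullet$. Let $\mathbf{svec}:\mathbf S^n\to\mathbf R^{n(n+1)/2}$ be the usual isometry and $\mathbf{smat}$ its inverse. We consider the semidefinite program (SDP) and its dual,

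$$\min\{C\bullet X:\ \mathcal A\,\mathbf{svec}(X)=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathbf{smat}(\mathcal A^Ty)+Z=C,\ Z\succeq0\},$$

where $\mathcal A$ has rows $\mathbf{svec}(A_1)^T,\dots,\mathbf{svec}(A_m)^T$. A solution is a feasible triple $(X^*,Z^*,y^*)$ with $X^*Z^*=0$. The central path consists of the feasible triples with $XZ=\mu I$ and $\mu>0$.

### 1.1 Search Directions for the SDP

At an iterate with $X,Z\succ0$, each nonsingular $P$ defines a Monteiro–Zhang direction [8], obtained by linearizing the symmetric part of $PXZP^{-1}$. Its Newton matrix and Schur complement are

$$\mathcal J=\begin{pmatrix}\mathcal E&\mathcal F&0\\0&\mathcal I&\mathcal A^T\\ \mathcal A&0&0\end{pmatrix},\qquad \mathcal M=\mathcal A\,\mathcal E^{-1}\mathcal F\mathcal A^T,$$

with $\mathcal E=(P^{-T}Z)\otimes_sP$ and $\mathcal F=(PX)\otimes_sP^{-T}$. The choice $P=I$ gives the AHO direction [1].

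Todd, Toh and Tütüncü [12] showed that $\mathcal E^{-1}\mathcal F$ is symmetric exactly when $PXZP^{-1}$ is. Gu [5] named these directions the TTT family and parameterized them by a diagonal matrix $B$. The family contains the two HKM directions and the NT direction [9]. We write $\mathcal J_B$ and $\mathcal M_B$ for its matrices.

### 1.2 Conditioning Issues

Gu's rounding error analysis relates attainable accuracy to the condition number of $\mathcal J$ after row scaling. His experiments report $\kappa_s(\mathcal J)$, the condition number of $\mathcal J$ with its rows normalized. He remarked that a best member of the family seemed very hard to find, and chose $B$ to nearly minimize $\kappa(P)$ instead [5, §5.1]. He also left open whether the AHO direction has the smaller condition number in general [5, §6].

Alizadeh, Haeberly and Overton [1] proved that the AHO Jacobian is nonsingular at a strictly complementary nondegenerate solution, and studied $\kappa(\mathcal M)$ on the central path. Monteiro and Zhang [8] bounded iteration counts over the family by the condition number of a scaled form of $\mathcal E^{-1}\mathcal F$. That quantity does not involve $\mathcal A$, and the NT direction minimizes it. Todd [11] and Toh [13] compared many directions by their properties and by experiment. The accuracy of the NT system remains a practical concern [6].

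We know of no result on the following question.

> *At a given iterate, how much can the choice of $B$ improve the conditioning, and how much of this improvement can be obtained in polynomial time?*

One might expect the problem to be easy. Optimal diagonal scaling of a fixed matrix is a quasiconvex problem [2], and row normalization is a nearly optimal row scaling [14]. However, $B$ enters $\mathcal J_B$ through comparisons of its entries in pairs, and these comparisons can encode Boolean formulas.

### 1.3 Main Results

Let $\rho^2$ be the ratio of the largest to the smallest eigenvalue of $XZ$. Let $\chi$ be the infimum of the condition numbers of its eigenvector matrices. This is also the infimum of $\kappa(P)$ over the TTT family. Under the two assumptions and the choice of basis in §2, we prove the following.

1. The NT direction minimizes $\kappa(\mathcal M_B)$ up to a factor $\rho^2$. This follows quickly from Gu's formulas. We show that any constant factor below $(\rho^2+2)/3$ is NP-hard (Theorem 3.2).
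2. Any two values of $\kappa_s(\mathcal J_B)$ at one iterate differ by a factor of at most $216\,n\rho^2\chi$ (Theorem 4.3). For fixed $c,\varepsilon>0$, approximating the best value within $2^{n^c}\chi^{1-\varepsilon}$ is NP-hard, even when $\rho\le1+n^{-2}$ (Theorem 4.5).
3. If $\rho\le2$, then $\kappa_s(\mathcal J_{\rm AHO})\le O(n\,\kappa(X+Z))\,\kappa_s(\mathcal J_B)$ for every $B$, and the dependence on $\kappa(X+Z)$ is sharp (Theorem 5.1).
4. Near a solution with $0<\operatorname{rank}X^*<n$ and a nonsingular AHO Jacobian, and for bounded $\rho$, we have $\kappa_s(\mathcal J_B)=\Theta(\chi)$ uniformly in $B$ (Theorem 5.2).

Thus, unless P = NP, no polynomial-time rule improves on the NT guarantee for $\mathcal M_B$ by more than a factor of three, and none improves the exponent of $\chi$ for $\mathcal J_B$.

In §2 we put the family into scaled coordinates. We treat the Schur complement in §3, the Newton matrix in §4, and the AHO direction in §5. Two technical lemmas are proved in the Appendix.

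### 1.4 Notation and Conventions

The symmetrized Kronecker product is defined by $(G\otimes_sK)\,\mathbf{svec}(H)=\frac12\mathbf{svec}(KHG^T+GHK^T)$. We write $\odot$ for the entrywise product, $\oplus$ for the block diagonal sum, and $\mathbf 1$ for a vector of ones. Unmarked norms and all condition numbers use the 2-norm. For positive quantities, $f\asymp g$ and $f=\Theta(g)$ both mean $f=O(g)$ and $g=O(f)$.

An *instance* consists of rational matrices $A_1,\dots,A_m$ and $X,Z\succ0$. The iterate $(X,Z,0)$ is then strictly feasible for $b=\mathcal A\,\mathbf{svec}(X)$ and $C=Z$. To *approximate within $\alpha$* means to output a rational $B^2$ whose value is at most $\alpha$ times the infimum. Our hardness proofs apply equally to estimating the infimum.

## 2 The TTT Family in Scaled Coordinates

We make two assumptions throughout. The first can be arranged by orthogonalizing the constraints, and the second holds generically.

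**Assumption 2.1** *The $m$ singular values of $\mathcal A$ lie in $[1/2,1]$.*

**Assumption 2.2** *The eigenvalues $\sigma_1^2,\dots,\sigma_n^2$ of $XZ$ are distinct.*

Put $\Sigma=\mathbf{diag}(\sigma_i)\succ0$, so that $\rho=\kappa(\Sigma)$. There is a matrix $U$, unique up to the signs of its rows, with

$$UXU^T=U^{-T}ZU^{-1}=\Sigma .\tag{2.1}$$

Its rows are left eigenvectors of $XZ$. By [5, §2.2], the TTT family consists of the matrices $P=SB\Sigma^{1/2}U$, where $S$ is orthogonal and $B=\mathbf{diag}(\beta_i)\succ0$. The factor $S$ affects neither the direction nor $\mathcal M$, but it does affect $\kappa_s(\mathcal J)$. As in Gu's error analysis [5, §4.4], we take $S=I$.

We have $\chi=\inf\kappa(DU)$ over positive diagonal $D$. Let $\phi_i$ and $\psi_i$ be the norms of the $i$-th rows of $U$ and $U^{-T}$. Then

$$\max_i\phi_i\psi_i\le\chi\le n\max_i\phi_i\psi_i .\tag{2.2}$$

The first inequality holds because $\phi_i\psi_i$ is unchanged by row scaling. For the second, take $D=\mathbf{diag}(1/\phi_i)$ and use Frobenius norms.

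Write a search direction as $\xi=(x,z,v)=(\mathbf{svec}(dX),\mathbf{svec}(dZ),dy)$, and set

$$\mathcal T=U\otimes_sU,\qquad \tilde x=\mathcal Tx,\qquad \tilde z=\mathcal T^{-T}z .$$

With $d\tilde X=\mathbf{smat}(\tilde x)$ and $d\tilde Z=\mathbf{smat}(\tilde z)$, equation (2.1) gives

$$U(dX\,Z+X\,dZ)U^{-1}=d\tilde X\,\Sigma+\Sigma\,d\tilde Z .\tag{2.3}$$

Conjugate by $B\Sigma^{1/2}$ and symmetrize. The $(i,j)$ entry of the result is a positive multiple of $d\tilde X_{ij}+w_{ij}\,d\tilde Z_{ij}$, where

$$w_{ij}=\theta_{ij}\frac{\sigma_i}{\sigma_j}+(1-\theta_{ij})\frac{\sigma_j}{\sigma_i},\qquad \theta_{ij}=\frac{\beta_i^2}{\beta_i^2+\beta_j^2}.\tag{2.4}$$

Let $\mathcal W$ be the diagonal matrix of these weights in $\mathbf{svec}$ coordinates. Up to row scaling, the first block row of $\mathcal J_B$ is the map $\xi\mapsto\tilde x+\mathcal W\tilde z$, and

$$\mathcal M_B=\tilde{\mathcal A}\,\mathcal W\tilde{\mathcal A}^T,\qquad \tilde{\mathcal A}=\mathcal A\mathcal T^{-1}.\tag{2.5}$$

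The rows of $\tilde{\mathcal A}$ are $\mathbf{svec}(U^{-T}A_kU^{-1})^T$. Equation (2.5) is a rescaled form of [5, (4.6)].

We have $w_{ii}=1$ and $\rho^{-1}\le w_{ij}\le\rho$. The NT direction has $B=\Sigma^{-1/2}$ and $\mathcal W=\mathcal I$. The reciprocal weights have a similar form:

$$\frac1{w_{ij}}=\pi_{ij}\frac{\sigma_j}{\sigma_i}+(1-\pi_{ij})\frac{\sigma_i}{\sigma_j},\qquad \pi_{ij}=\frac{\gamma_i}{\gamma_i+\gamma_j},\qquad\gamma_i=\beta_i^2\sigma_i^2 .\tag{2.6}$$

The numbers $\theta_{ij}$ and $\pi_{ij}$ are the paired-comparison probabilities of Bradley and Terry [3]. Both hardness proofs use the relations that such probabilities satisfy around a cycle.

## 3 Analysis of the Schur Complement

### 3.1 The NT Direction

**Lemma 3.1** *For every $B$, $\kappa(\mathcal M_{\rm NT})\le\rho^2\kappa(\mathcal M_B)$.*

**Proof.** By (2.5), $\rho^{-1}\mathcal M_{\rm NT}\preceq\mathcal M_B\preceq\rho\,\mathcal M_{\rm NT}$. ∎

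### 3.2 Hardness of Improving on the NT Direction

**Theorem 3.2** *Fix rationals $\rho_0>1$ and $\varepsilon\in(0,1)$. Among instances with $\rho\le\rho_0$ and $\kappa(\mathcal A)\le1+\varepsilon$, it is NP-hard to distinguish the following cases.*

*(a) Some $B$ has $\kappa(\mathcal M_B)\le1+\varepsilon$.*

*(b) For every $B$ and every positive diagonal $D$, $\ \kappa(D\mathcal M_BD)\ge(1-\varepsilon)(\rho_0^2+2)/3$.*

*In particular, it is NP-hard to approximate $\inf_B\kappa(\mathcal M_B)$ within any constant below $(\rho_0^2+2)/3$.*

**Proof.** We reduce from 3-SAT, with three literals in each clause. We first build an idealized instance with $U=I$, and then adjust it to meet the assumptions.

*The idealized instance.* Give each occurrence $o$ of a literal a high index $h_o$ with $\sigma=\rho_0$ and a low index $l_o$ with $\sigma=1$. By (2.4), the weight of a high–low pair $(h,l)$ is one fixed, strictly increasing function of $\beta_h/\beta_l$. Its limits are $1/\rho_0$ and $\rho_0$. Write $w_o$ for the weight of $(h_o,l_o)$, and let $G_{hl}=e_he_l^T+e_le_h^T$. There are two kinds of constraints.

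- Each clause has the constraint matrix $\sum_oG_{h_ol_o}$, summed over its three occurrences.
- For each ordered pair $(o,o')$ of occurrences of complementary literals, call $(h_o,l_{o'})$ a *guard*. It has the constraint matrix $\sqrt{\rho_0^2+2}\;G_{h_ol_{o'}}$.

Add one or more guards on new high and low indices, so that $m$ is a power of two. The constraint matrices have disjoint supports, so the Schur complement is a diagonal matrix $\hat{\mathcal M}$. Its entries are $2\sum_ow_o$ for a clause and $2(\rho_0^2+2)w_{hl}$ for a guard.

Suppose the formula is satisfiable. Fix a satisfying assignment and select one true occurrence in each clause. For a selected $o$, put $\beta_{h_o}=\Lambda$ and $\beta_{l_o}=\Lambda^{-1}$, where $\Lambda>1$. Put $\beta=\Lambda^{-2}$ at all other high indices and $\beta=\Lambda^2$ at all other low indices. No guard joins two selected occurrences, so every guard has $\beta_h/\beta_l\le1/\Lambda$. As $\Lambda\to\infty$, every diagonal entry of $\hat{\mathcal M}$ tends to $2(\rho_0+2/\rho_0)$. Hence $\kappa(\hat{\mathcal M})\to1$.

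Suppose the formula is unsatisfiable. Take any $B$, and let $\bar w$ be the largest weight of a guard. For complementary occurrences $o,o'$,

$$\frac{\beta_{h_o}}{\beta_{l_o}}\cdot\frac{\beta_{h_{o'}}}{\beta_{l_{o'}}}=\frac{\beta_{h_o}}{\beta_{l_{o'}}}\cdot\frac{\beta_{h_{o'}}}{\beta_{l_o}},$$

so $w_o$ and $w_{o'}$ cannot both exceed $\bar w$. The occurrences with $w_o>\bar w$ can therefore all be made true at once, and some clause contains none of them. That clause has entry at most $6\bar w$, while some guard has entry $2(\rho_0^2+2)\bar w$. Hence $\kappa(\hat{\mathcal M})\ge(\rho_0^2+2)/3$.

*Adjustments.* Add $m$ new indices. For a small rational $\eta>0$, replace the $k$-th constraint matrix $\hat A_k$ by $\eta^2\hat A_k\oplus e_ke_k^T$, and take $U=\eta I\oplus\eta^{-1}I$. The constraints are now orthogonal with norms $1+O(\eta^4)$, and the Schur complement is $\hat{\mathcal M}+\eta^4I$.

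Replace $\sqrt{\rho_0^2+2}$ by a nearby rational. Choose the $\sigma_i$ to be distinct rationals in $[1,\rho_0]$, close to their old values on the old indices, and define $X,Z$ by (2.1). Every diagonal entry of $\hat{\mathcal M}$ is at least $2/\rho_0$. By this and (2.4), the adjustments multiply each entry by a factor that can be made as close to one as we wish, uniformly in $B$.

Finally, multiply $\mathcal A$ on the left by the Sylvester–Hadamard matrix of order $m$, and by a rational scalar chosen to satisfy Assumption 2.1. This changes neither $\kappa(\mathcal A)$ nor $\kappa(\mathcal M_B)$. The matrix $\mathcal M_B$ now has a basis of eigenvectors with entries $\pm1$. All of them give the same value to the quadratic form of $D^{-2}$, so Rayleigh quotients show that $\kappa(D\mathcal M_BD)\ge\kappa(\mathcal M_B)$.

This proves the gap. For the last assertion, note that the eigenvalues of $\mathcal M_B$ in these instances are explicit rational functions of $B^2$. ∎

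In the idealized instance the NT direction gives exactly $(\rho_0^2+2)/3$. It is thus NP-hard to tell whether some member of the family has an almost perfectly conditioned Schur complement, or no member noticeably improves on NT.

## 4 Analysis of the Scaled Condition Number

### 4.1 Preliminary Analysis

Let $\mathcal L\xi=(z+\mathcal A^Tv,\ \mathcal Ax)$ denote the last two block rows of $\mathcal J$. If $\mathcal L\xi=(r_d,r_p)$, then

$$\tilde x^T\tilde z=x^Tz=r_d^Tx-r_p^Tv,\qquad\text{so}\qquad|x^Tz|\le\|\mathcal L\xi\|\,\|\xi\| .\tag{4.1}$$

In particular every $\mathcal J_B$ is nonsingular, since a null vector has $\tilde z^T\mathcal W\tilde z=0$.

For any nonsingular Newton matrix $\mathcal J$, let $\mathcal N$ be its first block row with each row normalized. Define

$$K=\left\|\begin{pmatrix}\mathcal N\\ \mathcal L\end{pmatrix}^{-1}\right\|,\qquad \nu=\frac1{\sigma_{\min}(\mathcal N)},\qquad \omega=\max\{\|\xi\|:\ \mathcal N\xi=0,\ \|\mathcal L\xi\|\le1\}.$$

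**Lemma 4.1** *We have $\nu\ge1$ and*

$$K/3\le\kappa_s(\mathcal J)\le9nK,\qquad \max(\nu,\omega)\le K\le\nu+\omega(\nu+1).$$

**Proof.** The rows of $\mathcal L$ have norms in $[1/2,\sqrt2]$. Normalizing them changes a condition number by a factor less than 3. Also $1\le\|\mathcal N\|\le n$ and $\|\mathcal L\|\le\sqrt2$, which gives the bounds on $\kappa_s$.

The lower bounds on $\nu$ and $K$ are immediate. For the upper bound on $K$, let $\|(c,f)\|\le1$. The minimum-norm solution $\xi_0$ of $\mathcal N\xi_0=c$ has $v=0$, so $\|\mathcal L\xi_0\|\le\|\xi_0\|\le\nu$. Add to it the vector $\xi_1$ with $\mathcal N\xi_1=0$ and $\mathcal L\xi_1=f-\mathcal L\xi_0$. ∎

For a TTT direction, let $a_{ij}$ and $\bar a_{ij}$ be the norms of row $(i,j)$ of $\mathcal T$ and $\mathcal T^{-T}$. Then $a_{ij}/(\phi_i\phi_j)$ and $\bar a_{ij}/(\psi_i\psi_j)$ lie in $[1,\sqrt2]$, and

$$(\mathcal N\xi)_{ij}=\frac{\tilde x_{ij}+w_{ij}\tilde z_{ij}}{d_{ij}},\qquad d_{ij}^2=a_{ij}^2+w_{ij}^2\bar a_{ij}^2 .\tag{4.2}$$

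Below, primes refer to a second member $B'$ at the same iterate. Since all weights lie in $[\rho^{-1},\rho]$,

$$|w_{ij}-w'_{ij}|\le\rho\sqrt{w_{ij}w'_{ij}} .\tag{4.3}$$

The next lemma uses the reciprocity and energy arguments familiar from resistor networks.

**Lemma 4.2** *(a) If $\mathcal L\xi=0$ and $\tilde x+\mathcal W\tilde z=g$, then $\|\xi\|\le\sqrt{2\omega}\,\|\mathcal W^{-1/2}g\|$.*

*(b) $\omega'\le4\rho^2\omega$.*

**Proof.** (a) Take a unit vector $(r_d,r_p)$. Let $\xi_1$ satisfy $\tilde x_1+\mathcal W\tilde z_1=0$ and $\mathcal L\xi_1=(r_d,r_p)$. Since $\mathcal L\xi=0$,

$$r_d^Tx+r_p^Tv=z_1^Tx-x_1^Tz=\tilde z_1^T(\tilde x+\mathcal W\tilde z)=\tilde z_1^Tg .$$

By (4.1), $\|\mathcal W^{1/2}\tilde z_1\|^2=-x_1^Tz_1\le\omega$. Hence $\|(x,v)\|\le\sqrt\omega\,\|\mathcal W^{-1/2}g\|$. Finally, $\|z\|=\|\mathcal A^Tv\|\le\|v\|$.

(b) Let $\mathcal N\xi=0$, $\mathcal N'\xi'=0$, and let $\mathcal L\xi=\mathcal L\xi'$ be a unit vector. Part (a) applies to $\xi'-\xi$ with $g=(\mathcal W-\mathcal W')\tilde z'$. By (4.3) and (4.1), $\|\mathcal W^{-1/2}g\|\le\rho\sqrt{\omega'}$. Therefore

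$$\omega'\le\omega+\rho\sqrt{2\omega\omega'}\le\omega+\rho^2\omega+\omega'/2 .\qquad∎$$

### 4.2 Comparing Two Directions

**Theorem 4.3** *For all $B$ and $B'$, $\ \kappa_s(\mathcal J_{B'})\le216\,n\rho^2\chi\;\kappa_s(\mathcal J_B)$.*

**Proof.** By Lemma 4.1 it suffices to prove $K'\le8\rho^2\chi K$. Let $\mathcal N'\xi'=c$ and $\mathcal L\xi'=0$, with $\|c\|\le1$. Define $\xi_0=(x_0,z_0,0)$ by

$$(\tilde x_0)_{ij}=\frac{a_{ij}^2}{d'_{ij}}\,c_{ij},\qquad(\tilde z_0)_{ij}=\frac{w'_{ij}\bar a_{ij}^2}{d'_{ij}}\,c_{ij}.$$

Then $\mathcal N'\xi_0=c$ and $x_0^Tz_0\ge0$. The pair $\big((\tilde x_0)_{ij}/a_{ij},\,(\tilde z_0)_{ij}/\bar a_{ij}\big)$ has length $|c_{ij}|$. By the Cauchy–Schwarz inequality, $\|\mathcal N\xi_0\|\le1$.

The matrix $\mathcal T^{-1}\mathbf{diag}(a_{ij})$ is unchanged when $U$ is replaced by $DU$. Its norm is therefore at most $\kappa(DU\otimes_sDU)=\kappa(DU)^2$ for every positive diagonal $D$, and hence at most $\chi^2$. The same bound holds for $\mathcal T^T\mathbf{diag}(\bar a_{ij})$. Thus $\|\xi_0\|\le\chi^2$.

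Let $\xi$ solve $\mathcal N\xi=\mathcal N\xi_0$ and $\mathcal L\xi=0$. Then $\|\xi\|\le K$, $x^Tz=0$, and $\tilde x_0-\tilde x=-\mathcal W(\tilde z_0-\tilde z)$. It follows that

$$\|\mathcal W^{1/2}(\tilde z_0-\tilde z)\|^2=-(x_0-x)^T(z_0-z)\le x_0^Tz+x^Tz_0\le\chi^2K .$$

The difference $\xi'-\xi$ lies in the null space of $\mathcal L$ and satisfies

$$(\tilde x'-\tilde x)+\mathcal W'(\tilde z'-\tilde z)=(\mathcal W'-\mathcal W)(\tilde z_0-\tilde z).$$

By (4.3) and both parts of Lemma 4.2,

$$\|\xi'-\xi\|\le\sqrt{2\omega'}\,\rho\chi\sqrt K\le\sqrt8\,\rho^2\chi K .$$

A unit right-hand side in the last two block rows contributes at most $\omega'\le4\rho^2K$. Hence $K'\le(1+\sqrt8\rho^2\chi+4\rho^2)K\le8\rho^2\chi K$. ∎

### 4.3 Hardness of Finding the Best Direction

We use positive one-in-three satisfiability. Given triples from a set of $\ell$ Boolean variables, the task is to decide whether some assignment makes exactly one variable true in each triple. This problem is NP-complete [4, 10].

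For positive $\gamma_1,\dots,\gamma_{3\ell}$ and $\pi_{ij}$ as in (2.6), put

$$p_k=\pi_{3k-2,\,3k-1},\qquad q_k=\pi_{3k-1,\,3k},\qquad s_k=\pi_{3k-2,\,3k}.$$

Consider the affine equations

$$s_k=\tfrac34,\quad p_k+q_k=\tfrac54\quad(1\le k\le\ell),\qquad p_i+p_j+p_k=\tfrac74\quad\text{for each triple }\{i,j,k\}.\tag{4.4}$$

The following lemma is proved in Appendix A.

**Lemma 4.4** *If a one-in-three assignment exists, then some positive $\gamma$ solves (4.4). If some positive $\gamma$ satisfies every equation of (4.4) to within $1/400$, then such an assignment exists.*

**Theorem 4.5** *Fix $c,\varepsilon>0$. It is NP-hard to approximate $\inf_B\kappa_s(\mathcal J_B)$ within $2^{n^c}\chi^{1-\varepsilon}$, even on instances with $\rho\le1+n^{-2}$ and mutually orthogonal $A_k$.*

**Proof.** We may assume $\varepsilon<1$. Let (4.4) have $L$ equations, put $n=3\ell+2+L$, and let $t\ge2$ be an integer. In this proof, $\mathrm{poly}(n)$ denotes polynomial bounds that are independent of $t$ and $B$.

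*The iterate.* Define $X$ and $Z$ by (2.1), with

$$\sigma_i=1+\frac i{n^3},\qquad U=I_{3\ell}\ \oplus\begin{pmatrix}t^2&0\\t^2&1\end{pmatrix}\oplus\ tI_L .$$

Then $\rho\le1+n^{-2}$ and $\|U^{-1}\|\le2$. By (2.2), $t^2\le\chi\le2nt^2$.

The construction resembles a bridge circuit. The middle block turns a unit residual into a signal of size $t^4$. The first block cancels this signal exactly when (4.4) holds. The last block magnifies any imbalance by $t^2$.

*The constraints.* Index the constraints by $e$, which ranges over the $3\ell$ pairs $(i,j)$ used in (4.4) and one extra symbol $0$. In $\mathbf S^{3\ell}$, put $G_{(i,j)}=e_ie_j^T+e_je_i^T$ and $G_0=e_1e_1^T+e_2e_2^T$. Put $w_0=1$, and let $u$ be the vector with entries $1/w_e$. By (2.6),

$$\pi_{ij}=\frac{u_{(i,j)}-(\sigma_i/\sigma_j)\,u_0}{\sigma_j/\sigma_i-\sigma_i/\sigma_j}.$$

Hence there is a rational matrix $\mathcal C$ with $L$ rows and entries $O(n^3)$, independent of $B$, such that $\mathcal Cu$ is the vector of residuals of (4.4). Let $\mathcal C_e$ be its $e$-th column, and define

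$$A_e^0=G_e\oplus\begin{pmatrix}0&0\\0&1\end{pmatrix}\oplus t^2\,\mathbf{diag}(\mathcal C_e).$$

Then

$$U^{-T}A_e^0U^{-1}=G_e\oplus\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\oplus\mathbf{diag}(\mathcal C_e).\tag{4.5}$$

Let $\tilde{\mathcal A}_0$ have the $\mathbf{svec}$ of these matrices as its rows. We obtain the actual constraints from the $A_e^0$ by rational Gram–Schmidt orthogonalization, followed by scaling with powers of two to meet Assumption 2.1. This takes polynomial time and preserves their span.

*The Newton system.* Suppose $\mathcal L\xi=0$ and $\tilde x+\mathcal W\tilde z=g$. Then $dZ=\sum_e\lambda_eA_e^0$ for some $\lambda$, and

$$\mathcal M_0\lambda=\tilde{\mathcal A}_0g,\qquad x=\mathcal T^{-1}(g-\mathcal W\tilde{\mathcal A}_0^T\lambda),\qquad\|v\|\le2\|z\|,\tag{4.6}$$

$$\|z\|^2=2\|\lambda\|^2+(\mathbf 1^T\lambda)^2+t^4\|\mathcal C\lambda\|^2 .\tag{4.7}$$

Here $\mathcal M_0=\tilde{\mathcal A}_0\mathcal W\tilde{\mathcal A}_0^T$. Let $\hat w$ be the off-diagonal weight of the middle block. By (4.5),

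$$\mathcal M_0=\mathcal M_1+\mathcal C^T\mathcal C,\qquad \mathcal M_1=2\,\mathbf{diag}(w_e)+(2+2\hat w)\mathbf 1\mathbf 1^T\succeq I .$$

Note that $\mathcal M_1u=\alpha\mathbf 1$, where $\alpha=2+(2+2\hat w)\mathbf 1^Tu=O(n)$. Put $\lambda^*=\mathcal M_0^{-1}\mathbf 1$. Multiplying $\mathcal M_0\lambda^*=\mathbf 1$ by $\mathcal C\mathcal M_1^{-1}$ gives

$$(I+\mathcal C\mathcal M_1^{-1}\mathcal C^T)\,\mathcal C\lambda^*=\mathcal Cu/\alpha .\tag{4.8}$$

*A lower bound for every $B$.* Let $\mathcal L\xi=0$, and let $\mathcal N\xi$ be the unit vector at the first diagonal position of the middle block. The row norm $d$ at this position is at least $t^4$. By (4.5), $\tilde{\mathcal A}_0g=d\,\mathbf 1$, so $\lambda=d\lambda^*$. Equations (4.7) and (4.8), with Lemma 4.1, give

$$\kappa_s(\mathcal J_B)\ge\frac{t^6\,\|\mathcal Cu\|}{\mathrm{poly}(n)} .\tag{4.9}$$

*An upper bound when $\mathcal Cu=0$.* Let $\mathcal L\xi=0$ and $\|\mathcal N\xi\|\le1$. By (4.2), $d_{ij}=O(t^4)$ at every position, and $d_{ij}=O(t^2)$ within the first block and within the last block. Hence (4.5) and (4.6) give

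$$\lambda=\tau\lambda^*+\lambda',\qquad|\tau|=O(t^4),\qquad\|\lambda'\|\le\mathrm{poly}(n)\,t^2 .$$

By (4.8), $\mathcal C\lambda^*=0$. Equations (4.6) and (4.7) now give $\|\xi\|\le\mathrm{poly}(n)\,t^4$.

A right-hand side with $\mathcal L\xi=(r_d,r_p)$ reduces to this case by subtracting $(\mathcal A^+r_p,r_d,0)$, where $\mathcal A^+$ is the pseudoinverse. This vector has norm at most $2\|(r_d,r_p)\|$, and $\|\mathcal N\|\le n$. Therefore

$$\mathcal Cu=0\quad\Longrightarrow\quad\kappa_s(\mathcal J_B)\le\mathrm{poly}(n)\,t^4 .\tag{4.10}$$

*The gap.* By Lemma 4.4, the infimum is at most $\mathrm{poly}(n)\,t^4$ if an assignment exists, and at least $t^6/\mathrm{poly}(n)$ otherwise. Choose $t$ with polynomially many bits so that $t^{2\varepsilon}$ exceeds $2^{n^c}$ times a sufficiently large polynomial in $n$. The gap then exceeds $2^{n^c}\chi^{1-\varepsilon}$.

Moreover, if an assignment exists, (4.9) forces $\|\mathcal Cu\|\le1/400$ for every $B$ within this factor of the infimum. This condition can be checked in rational arithmetic, and by Lemma 4.4 it decides the instance. ∎

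The construction also gives an unconditional statement. For the NT direction, both HKM directions and Gu's direction, $\gamma_i$ is $\sigma_i$, $1$ or $\sigma_i^2$ on the first block, so $s_k\le1/2$. By (4.9) and (4.10), all four miss the optimum by a factor of at least $\chi/\mathrm{poly}(n)$ whenever an assignment exists. The exponent of $\chi$ in Theorem 4.3 is therefore sharp.

## 5 Comparison with the AHO Direction

### 5.1 A General Bound

**Theorem 5.1** *If $\rho\le2$, then $\mathcal J_{\rm AHO}$ is nonsingular, and for every $B$*

$$\kappa_s(\mathcal J_{\rm AHO})\le c_0\,n\,\kappa(X+Z)\,\kappa_s(\mathcal J_B),$$

*where $c_0$ is an absolute constant. There are also examples with $n=2$, $\rho=\sqrt2$ and $\kappa(X+Z)\to\infty$ in which $\kappa_s(\mathcal J_{\rm NT})=O(1)$ and $\kappa_s(\mathcal J_{\rm AHO})\asymp\kappa(X+Z)$.*

**Proof.** We use a trace argument of the kind in Monteiro [7]. Let $\xi$ be annihilated by the first block row of $\mathcal J_{\rm AHO}$, so that $dX\,Z+X\,dZ$ is skew-symmetric. Write $\Sigma=\bar\sigma(I+\Delta)$ with $\|\Delta\|\le1/3$, and put

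$$G=d\tilde X+d\tilde Z,\qquad E=d\tilde X\,\Delta+\Delta\,d\tilde Z .$$

By (2.3), $G+E$ is similar to a real skew-symmetric matrix, so $\mathbf{tr}\big((G+E)^2\big)\le0$. If $E_s$ and $E_a$ are the symmetric and skew-symmetric parts of $E$, this says $\|G+E_s\|_F\le\|E_a\|_F$. Hence

$$\|G\|_F^2\le2\|E\|_F^2\le\tfrac49\big(\|\tilde x\|^2+\|\tilde z\|^2\big)=\tfrac49\big(\|G\|_F^2-2x^Tz\big).$$

By (4.1), $\|G\|_F^2\le\frac85\|\mathcal L\xi\|\,\|\xi\|$. Now regard $\xi$ as a solution of the NT system with right-hand side $(\mathbf{svec}(G),\mathcal L\xi)$. Lemma 4.2(a) gives

$$\|\xi\|\le\omega_{\rm NT}\|\mathcal L\xi\|+\sqrt{2\omega_{\rm NT}}\,\|G\|_F\le\tfrac{13}5\,\omega_{\rm NT}\|\mathcal L\xi\|+\tfrac12\|\xi\| .$$

Thus $\mathcal J_{\rm AHO}$ is nonsingular, and $\omega_{\rm AHO}\le6\,\omega_{\rm NT}\le96K_B$ by Lemma 4.2(b).

For the AHO direction, $\mathcal E+\mathcal F=(X+Z)\otimes_sI$. The matrix $(\mathcal E\ \ \mathcal F)$ therefore has smallest singular value at least $\lambda_{\min}(X+Z)/\sqrt2$. Its rows have norm at most $\sqrt2\,\|X+Z\|$, so $\nu_{\rm AHO}\le2\kappa(X+Z)$. The bound follows from Lemma 4.1.

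For the examples, let $Q=(q_1\ q_2)$ be the rotation by $\pi/4$, let $t\to0^+$, and take

$$X=Q\,\mathbf{diag}(1,t)\,Q^T,\quad Z=Q\,\mathbf{diag}(t^2,2t)\,Q^T,\quad A_1=q_1q_1^T,\quad A_2=\tfrac12(q_1q_2^T+q_2q_1^T).$$

In the basis $Q$, the rows of $\mathcal N_{\rm NT}$ tend to $dZ_{11}$, $\sqrt2\,dZ_{12}$ and $(2dX_{22}+dZ_{22})/\sqrt5$. For a null vector of the limiting system, the first two rows and dual feasibility give $dZ=0$ and $dy=0$. The third row and primal feasibility then give $dX=0$. Hence $\kappa_s(\mathcal J_{\rm NT})=O(1)$.

For the AHO direction, the rows of $(\mathcal E\ \ \mathcal F)$ have norm at least $1/2$, because the diagonal entries of $X$ are at least $1/2$. Its transpose maps the unit vector $\mathbf{svec}(q_2q_2^T)$ to a vector of norm $\sqrt5\,t$. Hence $\nu_{\rm AHO}\ge1/(2\sqrt5\,t)$, while $\kappa(X+Z)=(1+t^2)/(3t)$ for small $t$. The matching upper bound comes from the first part. ∎

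### 5.2 Behavior Near a Regular Solution

Call a solution *regular* if the AHO matrix $\mathcal J^*$ at $(X^*,Z^*)$ is nonsingular. Strictly complementary nondegenerate solutions are regular [1]. A regular solution has $X^*+Z^*\succ0$, because for a common null vector $q$ the vector $\mathbf{svec}(qq^T)$ would annihilate the first block row. Put $\mu=X\bullet Z/n$.

**Theorem 5.2** *Fix an SDP with a regular solution such that $0<\operatorname{rank}X^*<n$, and fix $\rho_0>1$. There is a neighborhood of $(X^*,Z^*)$ in which, for all $X,Z\succ0$ with $\rho\le\rho_0$ and all $B$,*

$$\kappa_s(\mathcal J_B)=\Theta(\chi),\qquad\chi=O(\mu^{-1/2}),\qquad\kappa_s(\mathcal J_{\rm AHO})=O(1).$$

*Every point of the central path in this neighborhood is a limit of strictly feasible points with $\chi=\Theta(\mu^{-1/2})$. All constants depend only on the SDP and on $\rho_0$.*

Put $r=\operatorname{rank}X^*$ and $t=\mu^{-1/4}$. By (2.1), $U^TU$ lies between constant multiples of $t^2Z$, and its inverse lies between constant multiples of $t^2X$. So $U$ has $n-r$ singular values $\asymp t$ and $r$ singular values $\asymp1/t$.

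Let $\Pi$ be the orthogonal projector onto the left singular vectors of the first group, and let $\Pi^\perp=I-\Pi$. Put

$$c_i=\|\Pi e_i\|,\qquad s_i=\|\Pi^\perp e_i\|,\qquad\zeta=\max_ic_is_i .$$

Then $\phi_i\asymp tc_i+1/t$ and $\psi_i\asymp ts_i+1/t$. Equations (2.2) and (4.2) give

$$\chi\asymp1+t^2\zeta,\qquad d_{ij}\asymp1+t^2(c_ic_j+s_is_j).\tag{5.1}$$

The main step is the following lemma, proved in Appendix B.

**Lemma 5.3** *Under the hypotheses of Theorem 5.2, $\nu\asymp\chi$ uniformly in $B$.*

**Proof of Theorem 5.2.** The AHO bound follows by continuity, and the bound on $\chi$ follows from (5.1). By Lemmas 4.1 and 5.3, the first claim holds once we show that $\omega$ is bounded near the solution.

Suppose it is not. Then there are iterates tending to the solution, members $B$, and unit vectors $\xi$ with $\tilde x+\mathcal W\tilde z=0$ and $\mathcal L\xi\to0$. By (4.1), $\tilde x\to0$ and $\tilde z\to0$.

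The right singular subspaces of the two groups tend to the ranges of $Z^*$ and $X^*$, respectively. In the basis of right singular vectors, $\mathcal T$ multiplies each entry of $dX$ by the product of two singular values, and $\mathcal T^{-T}$ divides each entry of $dZ$ by this product. Any limit of the vectors $\xi$ therefore has $dX\,Z^*=0$, $X^*dZ=0$ and $\mathcal L\xi=0$. It is a unit null vector of $\mathcal J^*$, which is a contradiction.

For the last claim, let $(X_0,Z_0)$ be central. There (2.1) determines $U_0$ only up to an orthogonal left factor. Choose this factor so that $c_1=s_1$, which gives $\phi_1\psi_1\asymp t^2$. In these coordinates, solve $\mathcal L\xi=0$ and $d\tilde X+d\tilde Z=\mathbf{diag}(1,\dots,n)$. Then

$$U_0(X_0+\tau\,dX)(Z_0+\tau\,dZ)U_0^{-1}=\mu I+\tau\sqrt\mu\,\big(\mathbf{diag}(1,\dots,n)+o(1)\big)\quad\text{as }\tau\to0 .$$

For small $\tau>0$ the point is strictly feasible and satisfies Assumption 2.2. Its left eigenvectors, suitably scaled, tend to the rows of $U_0$. By (2.2), $\chi\asymp t^2=\mu^{-1/2}$. ∎

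## 6 Conclusions and Future Work

We have determined how well the best-conditioned TTT direction can be approximated in polynomial time, assuming P $\ne$ NP. For the Schur complement the threshold is $\rho^2$, up to a factor of three. For the row-scaled Newton matrix with bounded $\rho$, the threshold exponent of $\chi$ is exactly one. The value $\inf_B\kappa(P)$ that Gu's rule nearly attains thus measures how far any efficient rule can be from the optimum.

Near a regular solution and for bounded $\rho$, the choice of $B$ changes $\kappa_s(\mathcal J_B)$ only by a bounded factor. In [5, Table 5.1], the scaled condition numbers of the NT method exceed those of Gu's method by three to five orders of magnitude, but each method generated its own iterates. Theorem 5.2 suggests that the advantage comes from producing iterates with smaller $\chi$. We have not proved this, since our results concern one iterate at a time.

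Three questions remain. We do not know whether the factor of three between Lemma 3.1 and Theorem 3.2 can be closed. We have not studied how much the orthogonal factor $S$ can improve $\kappa_s$. It would also be useful to know when Gu's rule keeps $\chi$ bounded over a whole run.

## Appendix

### A Proof of Lemma 4.4

Given an assignment, put $(\gamma_{3k-2},\gamma_{3k-1},\gamma_{3k})=(3,1,1)$ for a true variable and $(3,3,1)$ for a false one. Then $s_k=3/4$, and $(p_k,q_k)$ is $(3/4,1/2)$ or $(1/2,3/4)$, respectively. So (4.4) holds.

Conversely, suppose every equation holds to within $\delta=1/400$. For any positive $\gamma$, the triple $(p_k,q_k,s_k)$ is a zero of

$$F(p,q,s)=pq(1-s)-(1-p)(1-q)s .$$

Replace $s_k$ by $3/4$, and then $q_k$ by $5/4-p_k$. Each replacement changes $F$ by at most $\delta$. Also

$$F\big(p,\tfrac54-p,\tfrac34\big)=\tfrac12\big(p-\tfrac12\big)\big(p-\tfrac34\big).$$

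Hence $|p_k-\frac12|\,|p_k-\frac34|\le4\delta$. One factor is at least $1/8$, so $p_k$ is within $32\delta$ of $1/2$ or $3/4$.

Round each $p_k$ to that value. In each triple, the rounded values add up to a multiple of $1/4$ that is within $97\delta<1/4$ of $7/4$. So exactly one of them equals $3/4$. ∎

### B Proof of Lemma 5.3

Let $w=(w_{ij})$ and $d=(d_{ij})$. Applying $\mathcal N^T$ to $\mathbf{svec}(d\odot Y)$ shows that

$$\nu=\max_{0\ne Y\in\mathbf S^n}\frac{\|d\odot Y\|_F}{\Gamma(Y)},\qquad\Gamma(Y)^2=\|U^TYU\|_F^2+\|U^{-1}(w\odot Y)U^{-T}\|_F^2 .$$

The inner product of the two matrices in $\Gamma(Y)$ is $Y\bullet(w\odot Y)$. Hence $\Gamma(Y)^2\ge2\|Y\|_F^2/\rho_0$. Together with the sizes of the singular values of $U$, this gives

$$\Gamma(Y)\asymp t^2\|\Pi Y\Pi\|_F+t^2\|\Pi^\perp(w\odot Y)\Pi^\perp\|_F+\|Y\|_F .\tag{B.1}$$

*Upper bound.* Split the indices into two classes according to whether $c_i\ge s_i$. Let $\Pi_0$ be the diagonal projector onto the class where this holds. Then

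$$\|(\Pi-\Pi_0)e_i\|=\min(c_i,s_i)\le\sqrt2\,\zeta,$$

so $\|\Pi-\Pi_0\|=O(\zeta)$. By (5.1), $d_{ij}=O(\chi)$ when $i$ and $j$ lie in different classes, and $d_{ij}=O(t^2)$ always. Therefore

$$\begin{aligned}\|d\odot Y\|_F&=O\big(t^2\|\Pi_0Y\Pi_0\|_F+t^2\|\Pi_0^\perp(w\odot Y)\Pi_0^\perp\|_F+\chi\|Y\|_F\big)\\&=O\big(\Gamma(Y)+(t^2\zeta+\chi)\|Y\|_F\big)=O(\chi)\,\Gamma(Y).\end{aligned}$$

*Lower bound.* Since $\nu\ge1$, it suffices to show $t^2\zeta=O(\nu)$ when $\zeta>0$. Let the index $k$ attain $\zeta$. Call a position $(i,j)$ with $i\le j$ *weak* if $c_ic_j+s_is_j<\zeta/n$.

We have $c_ic_j+s_is_j\ge\min(c_i,s_i)\ge c_is_i$, and $\zeta\le1/2$. So the two indices of a weak position differ from $k$, and both have $\min(c,s)<1/(2n)$. They lie in different classes, since otherwise $c_ic_j+s_is_j\ge1/2$.

Because $\sum c_i^2=n-r$, at most $n-r$ indices have $s_i<1/(2n)$. Likewise, at most $r$ indices have $c_i<1/(2n)$. The index $k$ is excluded and $0<r<n$, so there are fewer than $r(n-r)$ weak positions.

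The subspace

$$\{Y\in\mathbf S^n:\ \Pi Y\Pi=0,\ \ \Pi^\perp(w\odot Y)\Pi^\perp=0\}$$

has dimension at least $r(n-r)$. It therefore contains some $Y\ne0$ that vanishes at every weak position. For this $Y$, equation (B.1) gives $\Gamma(Y)\asymp\|Y\|_F$, and (5.1) gives $t^2\zeta\,\|Y\|_F=O(\|d\odot Y\|_F)$. ∎
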